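# The testable content of the functional independent component model

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional fourth-order blind identification is Fisher consistent and affine invariant under an independent component model of finite order. We ask whether this assumption can be checked by a test whose level holds uniformly over the model, with no bound on the order. The weak closure of the model is shown to consist of the independent sums of an infinitely divisible element and a series of one-dimensional elements. A single test is consistent against every distribution outside the closure. Inside it, power never exceeds level in any of three families: distributions with a density relative to a gaussian measure of infinite rank, scale mixtures of such a measure with an absolutely continuous scale, and finite counting processes without fixed jumps. Student and Poisson processes are examples. Outside the closure, rejection can still be very expensive. For three equilateral gaussian clusters at small Mahalanobis distance of order $t$, it takes $\exp(t^{-2+o(1)})$ curves, whereas polynomially many observations reject the bivariate model.

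*Keywords:* Characteristic function, Functional data, Goodness of fit, Independent component analysis, Infinite divisibility, Lower bound

## 1. Introduction

Independent component analysis represents an observation as a linear mixture of independent sources. Gutch and Theis (2012) studied the model in Hilbert spaces. Li, Van Bever, Oja, Sabolová and Critchley (henceforth Li et al.) extended fourth-order blind identification (FOBI) to random functions, assuming that the mixing is confined to the first $k$ principal components for some finite $k$. Related models are used by Virta et al. (2020) and Vidal et al. (2025).

The two main results of Li et al., Fisher consistency and affine invariance, are conditional on this model. A natural improvement would be to accompany them with a test of it. For random vectors such tests exist: see Matteson and Tsay (2017) and Hallin et al. (2024) in fixed dimension, and Liu et al. (2026) in growing dimension.

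In this paper, we determine how far such an improvement can go for random functions. The obstacle is that a function space always has room for one more source. We identify the weak closure of the model and show, for three broad families of alternatives, that it is exactly the set on which all tests are powerless. We then bound from below the number of curves needed against an arbitrary weak, bounded, finite-dimensional signal in gaussian noise. For planar signals, an example shows that the exponent in this bound cannot be improved. All lower bounds allow the curves to be observed completely and without error.

Our notion of hardness is that of Shah and Peters (2020), who showed that conditional independence cannot be tested against any alternative. Here some alternatives can be detected and others cannot, and the task is to find the boundary. The closure theorem is a variant of Khinchin's factorisation theorem (see Linnik and Ostrovskii, 1977). The nearest lower bounds known to us are those of Anderson et al. (2014) and Xiao et al. (2026) for models with more sources than sensors. They compare two members of the model, whereas we must imitate a prescribed distribution that lies outside it.

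Section 2 defines the hypotheses and Section 3 describes the closure. Section 4 treats the alternatives that no test detects, and Section 5 treats weak signals. Section 6 contains some concluding remarks. Proofs are given in the Appendix.

## 2. Null hypotheses and irrefutable distributions

Let $\mathscr H$ be a real, separable, infinite-dimensional Hilbert space. Let $X$ be a random element with $E\|X\|^2<\infty$, and let $\{f_i\}$ be an orthonormal basis of eigenfunctions of its covariance operator. Following Li et al., we write $X\sim\mathrm{FICM}(\Gamma)$, for a bounded operator $\Gamma$, if the variables $\langle\Gamma X,f_i\rangle$ are independent. We write $X\sim \mathrm{FICM}_k(\Gamma)$ if, in addition, $\Gamma$ maps the span $\mathscr T_k$ of the $k$ leading eigenfunctions into itself and is the identity on $\mathscr T_k^\perp$. The mean of $X$ is arbitrary.

We use a large and a small null hypothesis.

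- $\mathscr M$ consists of the distributions that follow $\mathrm{FICM}(\Gamma)$ for some injective $\Gamma$.
- $\mathscr M_{\rm fin}$ consists of those that follow $\mathrm{FICM}_k(\Gamma)$ for some finite $k$ and invertible $\Gamma$, with $E\|X\|^4<\infty$ and with first $k$ components that are nondegenerate and have distinct kurtoses.

Every member of $\mathscr M_{\rm fin}$ thus satisfies the assumptions of Theorems 5.3 and 6.1 of Li et al. Our tests are valid on $\mathscr M$ and our lower bounds require validity only on $\mathscr M_{\rm fin}$. The results therefore apply to any hypothesis between the two.

A test based on $n$ independent curves is a measurable map $T:\mathscr H^n\to[0,1]$. It has level $\alpha$ on a class if $P^nT\le\alpha$ for all $P$ in that class.

**Definition 2.1** *A distribution $Q$ on $\mathscr H$ is irrefutable if $Q^nT\le\sup_{P\in\mathscr M_{\rm fin}}P^nT$ for every $n$ and every test $T$.*

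Let $\mathscr M_0$ be defined like $\mathscr M_{\rm fin}$, but with ties among the kurtoses allowed.

**Lemma 2.2** *(a) The set of irrefutable distributions is closed under translations and under limits in total variation.*

*(b) Every member of $\mathscr M_0$ is a total variation limit of members of $\mathscr M_{\rm fin}$.*

*(c) If, for each $n$, $Q^n$ is a total variation limit of mixtures of measures $P^n$ with $P\in\mathscr M_0$, then $Q$ is irrefutable.*

## 3. The closure of the model

Call a random element *one-dimensional* if it lies almost surely in a fixed affine line.

**Definition 3.1** *The class $\mathscr C$ consists of the distributions of*
$$Y+\sum_{i\ge1}V_i,\tag{1}$$
*where $Y,V_1,V_2,\ldots$ are independent, $Y$ is infinitely divisible, each $V_i$ is one-dimensional, and the series converges almost surely.*

The directions of the $V_i$ need not be linearly independent.

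**Theorem 3.2** *Both $\mathscr M$ and $\mathscr M_{\rm fin}$ have weak closure $\mathscr C$.*

In $\mathbb R^d$ the situation is different. A weak limit of sums of $d$ independent one-dimensional vectors is again such a sum, by fact (F1) in the Appendix. The classical model is therefore closed among distributions not carried by a hyperplane.

Everything outside $\mathscr C$ can be detected. Fix an orthonormal basis of $\mathscr H$, and let $\varphi_{P,d}$ be the characteristic function of the first $d$ coordinates under $P$. Put
$$\rho^2(P,Q)=\sum_{d\ge1}2^{-d}E|\varphi_{P,d}(\xi_d)-\varphi_{Q,d}(\xi_d)|^2,\qquad \xi_d\sim N(0,I_d),$$
and let $\hat P_n$ be the empirical distribution.

**Theorem 3.3** *The test that rejects when $\inf_{P\in\mathscr M}\rho(\hat P_n,P)>(\alpha n)^{-1/2}$ has level $\alpha$ on $\mathscr M$ for every $n$. Its power tends to one at every $Q\notin\mathscr C$.*

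## 4. Alternatives against which no test has power

Weak approximation does not by itself defeat a test, which may be discontinuous and may use arbitrarily fine features of the curves. The next theorem shows that, in three families, this freedom gains nothing. Throughout, $G$ denotes a centred gaussian element of $\mathscr H$ whose covariance operator has infinite rank. We write $G=\sum_j\lambda_j^{1/2}g_je_j$, with $\lambda_j>0$, orthonormal $e_j$ and independent standard normal $g_j$.

**Theorem 4.1** *Suppose that $Q$ is of one of the following types.*

*(a) $Q$ is absolutely continuous with respect to the distribution of a translate of $G$.*

*(b) $Q$ is the distribution of $W^{1/2}G$, where $W>0$ is independent of $G$ and has a density.*

*(c) $\mathscr H=L^2[0,1]$, and $Q$ is the distribution of the counting function of a point process on $(0,1)$ with finitely many points and no fixed atoms.*

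*Then $Q$ is irrefutable if and only if $Q\in\mathscr C$. In case (b) this happens if and only if $W$ is infinitely divisible. In case (c) it happens if and only if $Q$ is infinitely divisible.*

The proof rests on two constructions.

**Lemma 4.2** *Let $U=b+\sum_{i=1}^{d+r}Z_iv_i$, where the $v_i$ span $\mathbb R^d$ and the $Z_i$ are independent, with densities and finite fourth moments. Replace $(g_1,\ldots,g_d)$ in the expansion of $G$ by $U$, taken independent of $G$. The resulting distribution is irrefutable.*

**Lemma 4.3** *A compound Poisson distribution on $\mathscr H$ is irrefutable if its jump distribution gives no mass to any finite-dimensional subspace.*

The first lemma stores the $r$ surplus dimensions in a randomly located block of coordinates. Averaging over a location is a standard device in signal detection (Ingster and Suslina, 2003). The second lemma uses Poissonisation, as Anderson et al. (2014) do, with randomly drawn mixing functions.

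Each family in Theorem 4.1 contains irrefutable distributions outside $\mathscr M$. To check this, we use a fact established in the proof of Theorem 3.2: under $\mathscr M$, the closed span $\mathscr L(X)$ of the variables $\langle X-EX,f\rangle$ in $L^2$ has an orthonormal basis of independent variables.

*Three sources in a plane.* In Lemma 4.2, take three Laplace sources and pairwise nonparallel $v_1,v_2,v_3\in\mathbb R^2$. Each element of $\mathscr L(X)$ is $w^{\mathsf T}(U-EU)$ plus an independent gaussian variable. For two elements with nonzero $w,w'$, the cross-cumulant of order $(2,2)$ is a positive combination of the numbers $(w^{\mathsf T}v_i)^2(w'^{\mathsf T}v_i)^2$, at least one of which is nonzero. Hence $Q\notin\mathscr M$. The null distributions constructed in the proof of Lemma 4.2 have only Laplace and normal sources, so heavy tails are not the cause of the difficulty.

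*Elliptical processes.* In case (b), two orthonormal elements of $\mathscr L(X)$ have positively correlated absolute values, so $Q\notin\mathscr M$. Student processes are nevertheless irrefutable, because inverse gamma distributions are infinitely divisible (Grosswald, 1976). If instead $W$ is bounded, the test of Theorem 3.3 is consistent.

*Counting processes.* In case (c), $Q$ has no nonconstant one-dimensional convolution factor, as the proof shows. It therefore lies outside $\mathscr M$ unless the point process is empty. A Poisson process is irrefutable, while the counting function of a fixed positive number of independent uniform points is not.

## 5. The sample size needed for weak signals

Let $h_1,\ldots,h_p$ be orthonormal in the Cameron–Martin space of $G$, for example $h_j=\lambda_j^{1/2}e_j$. Let $S$ be a random vector in the unit ball of $\mathbb R^p$, independent of $G$, and let $Q_t$ be the distribution of
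$$X=G+t\sum_{j=1}^pS_jh_j.\tag{2}$$
The dependence among the coordinates of $S$ is unrestricted.

**Theorem 5.1** *For each $p\ge2$ there are $c,t_0>0$, depending only on $p$, such that for $0<t\le t_0$ every test $T$ of level $\alpha$ on $\mathscr M_{\rm fin}$ satisfies*
$$Q_t^nT\le\alpha+n\exp\left\{-\frac{c\,t^{-2/(p-1)}}{\log^6(1/t)}\right\}.$$

For $p=2$, a mixture of three gaussian clusters shows that the power of $t$ is the best possible.

**Theorem 5.2** *In (2), let $p=2$ and $h_j=\lambda_j^{1/2}e_j$, and let $S$ be uniform on the cube roots of unity in $\mathbb R^2=\mathbb C$. Let $n(t)$ be the least sample size at which some test has level $1/4$ and power at least $3/4$ at $Q_t$. There are absolute constants $c,C>0$ such that the following hold for all small $t$.*

*(a) If the null hypothesis is $\mathscr M$ or $\mathscr M_{\rm fin}$, then*
$$\exp\{c\,t^{-2}/\log^6(1/t)\}\le n(t)\le\exp(Ct^{-2}).$$

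*(b) If the null hypothesis is that $(\langle X,e_1\rangle,\langle X,e_2\rangle)$ follows the bivariate independent component model, then $n(t)\le Ct^{-30}$.*

The exponent in (b) has not been optimised. The upper bound in (a) is topological. The characteristic function of the three clusters winds around an isolated zero, whereas that of a finite sum of independent one-dimensional vectors vanishes only along whole lines.

Three lemmas lead to Theorem 5.1. Call an analytic function $g$ of one or several variables *Hermitian* if $g(0)=0$ and $g(-\bar z)=\overline{g(z)}$. The first lemma is a quantitative form of the classical decomposition of polynomials into ridge functions (see Pinkus, 2015). Let
$$\Theta_M=\{(1,x):x\in\{0,1/M,\ldots,1\}^{p-1}\}.$$

**Lemma 5.3** *There is $A=A(p)\ge1$ with the following property. Every Hermitian polynomial $\psi$ of degree at most $M$ on $\mathbb R^p$ equals $\sum_{\theta\in\Theta_M}g_\theta(\theta^{\mathsf T}u)$ for some Hermitian polynomials $g_\theta$. In modulus, the $l$th coefficient of each $g_\theta$ is at most $A^l$ times the largest coefficient of degree $l$ in $\psi$.*

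The other two lemmas turn ridge functions into sources. The first of them is a saddlepoint argument in the manner of Daniels (1954).

**Lemma 5.4** *There are absolute constants $c,V_0>0$ with the following property. Let $V\ge V_0$, and let $g$ be a Hermitian polynomial with $|g|\le1/100$ on $\{|z|\le1\}$. Then some real random variable has characteristic function within $e^{-cV}$ of $\exp[V\{-u^2/2+g(u)\}]$ on $[-1/4,1/4]$.*

**Lemma 5.5** *For every large integer $L$ there is a Hermitian polynomial $b_L$, of degree at most $96L^2$ and with coefficients bounded by one, with the following property. Let $g$ be a Hermitian polynomial of any degree with $|g|\le1/100$ on $\{|z|\le16L^2\}$. Then some real random variable has characteristic function within $C\exp(-e^{L/8})$ of $\exp\{-u^2/2+b_L(u)+g(u)\}$ on $[-1,1]$, where $C$ is absolute.*

Exact equality is in general ruled out by Marcinkiewicz's theorem, whose stability has been studied by Sapogov (1979) and Eremenko and Fryntov (2021).

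To see why both lemmas are needed, suppose that we want accuracy $e^{-cm}$. This calls for about $m^{p-1}$ directions, and Lemma 5.4 alone would spend a variance of order $m$ on each. Lemma 5.5 spends only a constant, but leaves the unwanted term $b_L$. That term has degree $O(\log^2m)$, so Lemma 5.4 can cancel all its copies using very few directions.

## 6. Concluding remarks

Any procedure that selects $k$ from the data and then checks the fit is a test of $\mathscr M_{\rm fin}$. If it keeps its level uniformly, it rejects a Student or Poisson process with probability at most that level, however many curves are available. Success in such a check is therefore no evidence against these alternatives.

The null distributions in our lower bounds have orders that grow with $n$. The bounds thus leave room for tests that assume a known bound on $k$, or whose level is only pointwise asymptotic. We have not characterised irrefutability outside the families of Theorem 4.1. We also do not know whether the logarithm in Theorem 5.2 can be removed, or whether the exponent in Theorem 5.1 is sharp for $p\ge3$.

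## A. Appendix

We use the following standard facts. For the first two, see Parthasarathy (1967, Chapters III and VI).

**(F1)** If $\{\mu_n*\nu_n\}$ is tight, then $\{\mu_n\}$ is tight after suitable translations. If $\{\mu_n*\nu_n\}$ and $\{\mu_n\}$ are tight, so is $\{\nu_n\}$.

**(F2)** A weak limit of translated row sums of a uniformly infinitesimal array of independent elements is infinitely divisible. Every infinitely divisible distribution is a weak limit of translated compound Poisson distributions.

**(F3)** On $\mathbb R^d$, if $\mu_n\to\mu$ weakly and $\nu$ has a density, then $\mu_n*\nu\to\mu*\nu$ in total variation.

Let $\mathscr S$ be the class of distributions of finite sums of independent one-dimensional elements. We write $V^s=V-V'$, where $V'$ is an independent copy of $V$. The constants $c,C$ may change from line to line.

**Proof of Lemma 2.2:** Part (a) holds because $\mathscr M_{\rm fin}$ is translation invariant and $|P^nT-Q^nT|\le n\,d_{\rm TV}(P,Q)$.

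For (b), replace the distribution $\mu_i$ of the $i$th standardised source, $i\le k$, by $(1-\varepsilon)\mu_i+\varepsilon\eta_i$. Take $\eta_i$ with mean zero and variance one, and choose the fourth moments so that the kurtoses become distinct. The covariance operator is unchanged, and the total variation distance is at most $k\varepsilon$.

By (b), the suprema of $P^nT$ over $\mathscr M_0$ and over $\mathscr M_{\rm fin}$ agree, which gives (c). $\square$

**Proof of Theorem 3.2:** We show that $\overline{\mathscr M}$, $\overline{\mathscr M_{\rm fin}}$ and $\mathscr C$ all equal $\overline{\mathscr S}$.

Let $X\sim\mathrm{FICM}(\Gamma)$ with $\Gamma$ injective. The functions $\Gamma^*f_i$ span a dense subspace. The nondegenerate variables among the $\langle\Gamma X,f_i\rangle$, once standardised, therefore form an orthonormal basis $\{Z_i\}$ of $\mathscr L(X)$. By Parseval's identity, $X-EX=\sum_iZ_iE(Z_iX)$ in mean square. Hence $\mathscr M\subset\overline{\mathscr S}$.

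Conversely, a member of $\mathscr S$ is the distribution of some $b+\sum_{i\le k}Z_ia_i$. Approximate the $Z_i$ by bounded nondegenerate variables and the $a_i$ by linearly independent functions. This gives members of $\mathscr M_0$, so $\mathscr S\subset\overline{\mathscr M_{\rm fin}}$ by Lemma 2.2(b).

A compound Poisson distribution with finitely many possible jumps belongs to $\mathscr S$. By (F2), $\overline{\mathscr S}$ contains all infinitely divisible distributions. It is closed under convolution, so it contains $\mathscr C$.

It remains to show that $\overline{\mathscr S}\subset\mathscr C$. Let the finite sums $\sum_iV_{ni}$ converge in distribution to $Q$, and pad each row with zeros. Put $D(V)=E\min(1,\|V^s\|^2)$. We claim that
$$\sup_n\sum_iD(V_{ni})<\infty.\tag{3}$$
For fixed $x_i$ and independent random signs $\epsilon_i$, we have $E\|\sum\epsilon_ix_i\|^4\le3(\sum\|x_i\|^2)^2$. By the Paley–Zygmund inequality, $\|\sum\epsilon_ix_i\|^2\ge\frac12\sum\|x_i\|^2$ with probability at least $1/12$. Since $\sum_iV_{ni}^s$ is tight, it follows that $\sum_i\min(1,\|V^s_{ni}\|^2)$ is tight. The variance of this last sum is at most its mean, so Chebyshev's inequality gives (3).

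Order each row by decreasing $D$, so that $D(V_{ni})\le C/i$. By (F1) and a diagonal argument, we may translate the $V_{ni}$ and pass to a subsequence along which each converges in distribution to some $V_i$. Three independent copies of $V_i$ are almost surely collinear, because collinearity is a closed condition. Hence $V_i$ is one-dimensional.

Take the $V_i$ independent. By Fatou's lemma $\sum_iD(V_i)<\infty$, so there are $b_i$ with $\sum_iE\min(1,\|V_i-b_i\|^2)<\infty$. Centring each $V_i-b_i$ at its truncated mean gives an almost surely convergent series. After adjusting the translations, we may thus assume that $\sum_iV_i$ converges.

Let $\nu_{nj}$ be the distribution of the original $n$th sum minus its first $j$ translated terms. By (F1), along a further subsequence $\nu_{nj}\to\nu_j$ for every $j$, and $Q$ is the convolution of $\nu_j$ with the distribution of $\sum_{i\le j}V_i$. By (F1) again, a subsequence of the $\nu_j$ has a limit $\nu$, and $Q$ is the convolution of $\nu$ with the distribution of $\sum_iV_i$.

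Finally, $\nu$ is a limit of measures $\nu_{n_jj}$ with $j\to\infty$. Their summands have $D\le C/j$, and so are uniformly infinitesimal after translation. By (F2), $\nu$ is infinitely divisible. $\square$

**Proof of Theorem 3.3:** For every $P$ we have $E_P\rho^2(\hat P_n,P)\le1/n$. Markov's inequality gives the level, and gives consistency whenever $\inf_{P\in\mathscr M}\rho(Q,P)>0$.

Suppose that this infimum is zero. Each term in the definition of $\rho$ metrises weak convergence on $\mathbb R^d$. The projection of $Q$ on the first $d$ basis functions is then a weak limit of projections of members of $\mathscr M$. The class $\mathscr C$ is closed and stable under bounded linear maps, so this projection is in $\mathscr C$. Letting $d\to\infty$ gives $Q\in\mathscr C$. $\square$

**Proof of Lemma 4.2:** Call the distribution $Q$. Complete the matrix $(v_1,\ldots,v_{d+r})$ to an invertible square matrix. The added rows, applied to $Z$, define $V\in\mathbb R^r$ such that $(U,V)$ has a density.

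Divide the coordinates $d+1,\ldots,d+Nr$ into $N$ blocks of length $r$. Let $P_j$ be obtained from $G$ by putting $U$ in the first $d$ standardised coordinates and $V$ in the $j$th block.

Under $P_j$, the covariance operator leaves $E=\operatorname{span}(e_1,\ldots,e_{d+Nr})$ invariant and is positive definite there. Let $\mathscr T_k$ be the sum of the eigenspaces whose eigenvalues are at least the smallest eigenvalue on $E$. It is spanned by $E$ and finitely many further $e_i$. The projection of $X$ on $\mathscr T_k$ is an invertible affine image of $k$ independent nondegenerate variables. The remaining coordinates are independent of these and of each other. Hence $P_j\in\mathscr M_0$.

Let $\ell(u,v)$ be the conditional density of $V$ given $U=u$, divided by the standard normal density on $\mathbb R^r$. Let $U_i$ and $\xi_{ij}$ be the first $d$ standardised coordinates and the $j$th block of the $i$th curve. The density of $N^{-1}\sum_jP_j^n$ with respect to $Q^n$ is
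$$\frac1N\sum_{j=1}^N\prod_{i=1}^n\ell(U_i,\xi_{ij}).$$
Under $Q^n$, given the $U_i$, the $N$ products are independent and identically distributed with mean one. Their average tends to one almost surely, and in $L^1$ by Scheffé's lemma. Lemma 2.2(c) applies. $\square$

**Proof of Lemma 4.3:** Let the rate be $\lambda$ and the jump distribution $\nu$. Draw $a_1,\ldots,a_k$ independently from $\nu$. They are almost surely linearly independent. Given the $a_i$, the distribution of $\sum_iZ_ia_i$, with independent Poisson$(\lambda/k)$ sources, is thus in $\mathscr M_0$.

A sample of size $n$ from this distribution can be generated by giving each curve a Poisson$(\lambda)$ number of jumps and each jump a uniform label in $\{1,\ldots,k\}$. Given the numbers of jumps, and given that no label is repeated, the jumps are independent draws from $\nu$. A repetition has probability at most $(n\lambda)^2/(2k)$. Let $k\to\infty$ and apply Lemma 2.2(c). $\square$

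**Proof of Theorem 4.1:** By Theorem 3.3, every irrefutable distribution belongs to $\mathscr C$. We prove the remaining implications.

*(a)* Let $Q\in\mathscr C$. After a translation, $Q$ has a density with respect to the distribution of $G$. Let $Q_d$ be the distribution of its first $d$ standardised coordinates. By martingale convergence of the densities, $Q$ is the total variation limit of the measures in which these coordinates follow $Q_d$ and the others are independent standard normal.

The measure $Q_d$ has a density and is a weak limit of finite sums of independent bounded one-dimensional vectors. By (F3), it is the total variation limit of $Q_d*N(0,\sigma^2I_d)$ as $\sigma\to0$. For fixed $\sigma$, (F3) allows us to replace $Q_d$ in this convolution by one of those finite sums, with a small normal variable added to each of its sources. The result has the form of $U$ in Lemma 4.2. Lemma 2.2(a) completes this case.

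*(b)* Suppose that $W$ is infinitely divisible. It is a weak limit of nonnegative compound Poisson variables $W_j$. Let $R_M$ be an independent compound Poisson variable with rate $M$ and exponential jumps of mean $M^{-2}$. By (F3), $W+R_M\to W$ in total variation as $M\to\infty$. Apart from an atom of mass $e^{-M}$, the variable $R_M$ has a density, so
$$\limsup_jd_{\rm TV}(W_j+R_M,W+R_M)\le e^{-M}.$$
Thus $W$ is a total variation limit of compound Poisson variables $W'=\sum_{i\le N}J_i$ with $J_i>0$. Now $W'^{1/2}G$ has the distribution of $\sum_{i\le N}J_i^{1/2}G_i$, with independent copies $G_i$ of $G$. Lemmas 4.3 and 2.2(a) show that $Q$ is irrefutable.

Conversely, suppose that $X=W^{1/2}G$ has a representation (1), and let $a_i$ be the direction of $V_i$. Fix integers $p$ and $L$. Choose inductively integers $0=i_1<\cdots<i_{L+1}$ and bounded linear maps $A_1,\ldots,A_L:\mathscr H\to\mathbb R^p$ such that

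- the vectors $A_lG$ are independent and $N(0,I_p)$;
- $A_la_i=0$ for $i\le i_l$;
- $P(\|A_lV_i^s\|>L^{-2})\le L^{-2}$ for $i>i_{l+1}$.

This is possible because $G$ has infinite rank, each step imposes finitely many linear constraints, and $V_i\to0$ almost surely.

Put $A=L^{-1/2}\sum_lA_l$. For a given $i$, at most one $l$ satisfies $i_l<i\le i_{l+1}$. For that $l$, symmetry and independence give
$$P(\|A_lV_i^s\|>L^{1/4})\le2P(\|A_lX^s\|>L^{1/4}).$$
The distribution of $A_lX^s$ depends on neither $l$ nor $L$. Hence $AV_i^s\to0$ in probability as $L\to\infty$, uniformly in $i$.

The vector $AY$ can be split into arbitrarily small independent pieces, and a remote tail of the series can be treated as one small term. By (F2), the distribution of $AX$, which is that of $W^{1/2}N(0,I_p)$ for every $L$, is infinitely divisible.

Consequently $\{Ee^{-W\|u\|^2/2}\}^{1/N}$ is a characteristic function on $\mathbb R^p$ for all $N$ and $p$. By Schoenberg (1938), a function of $\|u\|$ that is a characteristic function in every dimension equals $Ee^{-W_N\|u\|^2/2}$ for some $W_N\ge0$. Thus $W$ is distributed as a sum of $N$ independent copies of $W_N$.

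*(c)* An infinitely divisible $Q$ is in $\mathscr C$ by definition. Let now $Q\in\mathscr C$, and suppose that $X=A+B$ with $A$ and $B$ independent. Then $A^s=(A+B)-(A'+B)$ is a difference of two copies of $X$. It is therefore a step function that vanishes near $0$ and has no fixed discontinuity. Its number of discontinuities is tight, uniformly over all such decompositions.

If $A$ were one-dimensional and nonconstant, its direction would be a nonzero step function vanishing near $0$. Any discontinuity of that function would be a fixed discontinuity of $A^s$. So the $V_i$ in (1) are constant, $Q$ is infinitely divisible, and its gaussian part is zero.

Next let $A$ be the compound Poisson part of $X$ formed by the jumps of norm greater than $\varepsilon$, with rate $\lambda_\varepsilon$. Condition on $A$ having one jump and $A'$ none. This shows that a single jump is a nonzero step function, vanishing near $0$, without fixed discontinuities. Independent jumps therefore have disjoint, nonempty sets of discontinuities, and $A^s$ has at least a Poisson$(2\lambda_\varepsilon)$ number of them. By tightness, $\lambda_\varepsilon$ is bounded.

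Thus $Q$ is a translated compound Poisson distribution. The step functions in a finite-dimensional subspace have all their discontinuities in one finite set, so the jump distribution gives that subspace no mass. Lemmas 4.3 and 2.2(a) apply. $\square$

**Proof of Lemma 5.3:** A monomial $u^\beta$ of degree $l$, multiplied by a multinomial coefficient, is the coefficient of $x_2^{\beta_2}\cdots x_p^{\beta_p}$ in $(u_1+x_2u_2+\cdots+x_pu_p)^l$.

Interpolate in each $x_j$ at $l+1$ grid points with spacing $\lfloor M/l\rfloor/M\ge1/(2l)$. The coefficients of the $j$th Lagrange polynomial are at most $2^l(2l)^l/\{j!(l-j)!\}$, and these bounds sum to at most $(8e)^l$. Hence $u^\beta$ is a real linear combination of the $(\theta^{\mathsf T}u)^l$ with total weight at most $(8e)^{l(p-1)}$. There are at most $p^l$ monomials of degree $l$, so $A=p(8e)^{p-1}$ suffices. Real weights preserve the Hermitian property. $\square$

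The next two proofs share their last step. Let $F$ be a compactly supported $C^2$ function with $F(0)=1$ and $F(-u)=\overline{F(u)}$. Its inverse Fourier transform $q$ is real and satisfies $x^2|q(x)|\le\|F''\|_1$. Suppose that $q\ge0$ on an interval $I$ and that $\int_{I^c}|q|\le\varepsilon<1$. Then the normalised restriction of $q$ to $I$ is a density within $2\varepsilon$ of $q$ in $L^1$, so its characteristic function is within $2\varepsilon$ of $F$.

**Proof of Lemma 5.4:** Put $h(z)=z^2/2+g(-iz)$, which is real on the real axis. Cauchy's estimates give $|h''-1|\le0.1$ and $|h'''|\le1$ on $\{|z|\le1/2\}$. A linear term in $h$ only translates the random variable, so we may assume that $h'(0)=0$. By Taylor's formula, in the same disc,
$$\operatorname{Re}h(y+iu)\le h(y)-0.45u^2.\tag{4}$$
Let $F(u)=\chi(u)e^{Vh(iu)}$, where $\chi$ is a fixed smooth even cutoff, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Then $\|F''\|_1\le CV^2$.

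Let $I=[Vh'(-1/8),Vh'(1/8)]$. For $x\in I$, define $y\in[-1/8,1/8]$ by $Vh'(y)=x$. For $x\notin I$, let $y=\operatorname{sign}(x)/8$. In both cases, convexity gives $Vh(s)-sx\le0$ for $s$ between $0$ and $y$. Move the segment $i[-1/4,1/4]$ to real part $y$. By (4),
$$q(x)=\frac1{2\pi}\int_{-1/4}^{1/4}e^{Vh(y+iu)-(y+iu)x}\,du+O(e^{-0.028V}).$$
Put $\Lambda(y)=yh'(y)-h(y)$, which lies between $0.45y^2$ and $0.55y^2$.

For $x\in I$, substitute $u=v/\sqrt V$ and use (4) and the bound on $h'''$. The first term is
$$e^{-V\Lambda(y)}\{2\pi Vh''(y)\}^{-1/2}\{1+o(1)\},$$
uniformly in $x$ and $g$. Since $\Lambda(y)<0.009$, we have $q>0$ on $I$ for large $V$.

For $x\notin I$, we have $Vh(y)-yx\le-V\Lambda(y)\le-0.007V$. Hence $|q(x)|\le C\min(e^{-0.007V},V^2/x^2)$, whose integral is at most $CVe^{-0.0035V}$. $\square$

**Proof of Lemma 5.5:** Let $r=4L^2$, and let $\tau$ be the Taylor polynomial of $\cos z-1$ of degree $24r$. On $\{|z|\le4r\}$ its error is at most $\sum_{l>24r}(4er/l)^l\le2^{-24r}$. Define
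$$b_L(z)=\tau(z)-(z/r)^{2L},\qquad R(z)=\exp\{b_L(z)+g(z)-\cos z+1\}.$$

Consider the rectangle $|\operatorname{Re}z|\le3r$, $|\operatorname{Im}z|\le L$. Where $|\operatorname{Re}z|\le r/2$, we have $|z|\le0.6r$, so $|R-1|\le0.02$ for large $L$. Elsewhere in the rectangle, $z^{2L}$ has argument at most $4L^2/r=1$ in modulus, so
$$|R(z)|\le2\exp(-|\operatorname{Re}z/r|^{2L}/2).\tag{5}$$

Let $\chi$ be a smooth even cutoff, equal to one on $[-2r,2r]$ and supported in $[-3r,3r]$, with first two derivatives bounded uniformly in $L$. Let $H$ be the inverse Fourier transform of $\chi(u)R(u)e^{-u^2/2}$, and let $\omega$ be the standard normal density.

Put $y=\min(|x|,L)$. In the integral for $H(x)$, move the segment $[-2r,2r]$ to imaginary part $-y\operatorname{sign}(x)$. By (5), the two connecting segments and the rest of the real axis contribute at most $\varepsilon_0=\exp(-3^L)$. Move the whole line in the integral for $\omega(x)$ to the same height. There, $|e^{-izx-z^2/2}|\le e^{-|x|y/2}e^{-(\operatorname{Re}z)^2/2}$. Subtracting the two integrals and using the bounds on $R$ gives
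$$|H(x)-\omega(x)|\le\tfrac12\omega(0)e^{-|x|\min(|x|,L)/2}+\varepsilon_0.\tag{6}$$
In particular, $H(x)\ge\omega(x)/2-\varepsilon_0$ for $|x|\le L$, and $H(x)\ge-e^{-L|x|/2}-\varepsilon_0$ otherwise.

Now let $F(u)=\chi(u)\exp\{-u^2/2+b_L(u)+g(u)\}$, which satisfies $\|F''\|_1\le C$. The function $e^{\cos u-1}$ is the characteristic function of the difference of two independent Poisson$(1/2)$ variables. If $w_j$ are the probabilities of this difference, then $q(x)=\sum_jw_jH(x-j)$. Moreover,
$$w_j=e^{-1}\sum_{s\ge0}\frac{2^{-2s-|j|}}{s!(s+|j|)!},\qquad\text{so that}\qquad 1\le e\,2^{|j|}|j|!\,w_j\le2.$$

Let $|x|\le J=e^{L/8}$, and let $j_0$ be a nearest integer to $x$. For large $L$ and $|x-j|>L$,
$$w_j/w_{j_0}\le2(2J+2)^{|j-j_0|}\le2e^{L|x-j|/4}.$$
Also $w_{j_0}\ge e^{-LJ}$, so $\varepsilon_0/w_{j_0}\to0$. Therefore
$$q(x)\ge w_{j_0}\Big\{\tfrac12\omega(\tfrac12)-2\sum_{|x-j|>L}e^{-L|x-j|/4}\Big\}-\varepsilon_0>0.$$

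Finally, (6) and $\sum_jw_je^{|j|}<\infty$ give $|q(x)|\le Ce^{-|x|}+\varepsilon_0$ for all $x$. Together with $|q(x)|\le C/x^2$, this yields
$$\int_{|x|>J}|q|\le Ce^{-J}+C\varepsilon_0^{1/2}\le Ce^{-J}.\qquad\square$$

**Proof of Theorem 5.1:** Constants here depend only on $p$. For a large integer $m$, put
$$L=\lceil8\log(2m)\rceil,\qquad D=96L^2,\qquad N=(m+1)^{p-1},\qquad\delta=c_1/L^2,$$
where $c_1$ is a small constant.

*Step 1: imitating the signal.* On the polydisc $|z_j|\le1/(3\sqrt p)$ we have $|\varphi_S-1|<0.4$, and hence $|\log\varphi_S|\le1$. The coefficients of degree $l$ of $\log\varphi_S(\delta u)$ are thus at most $(3\sqrt p\,\delta)^l$. Its Taylor polynomial $\psi$ of degree $m$ has error at most $e^{-m}$ for $\|u\|\le1$.

By Lemma 5.3, $\psi(u)=\sum_{\theta\in\Theta_m}g_\theta(\theta^{\mathsf T}u)$. For small $c_1$, each $g_\theta$ is bounded by $1/100$ on $\{|z|\le16L^2\}$. In each direction $\theta$, place an independent source given by Lemma 5.5. The exponents in that lemma add up to
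$$\psi(u)-\tfrac12\sum_{\theta\in\Theta_m}(\theta^{\mathsf T}u)^2+B(u),\qquad B(u)=\sum_{\theta\in\Theta_m}b_L(\theta^{\mathsf T}u).$$

*Step 2: cancelling $B$.* The polynomial $B$ has degree at most $D$, and its coefficients of degree $l$ are at most $Np^l$. By Lemma 5.3, $-B(u)=\sum_{\theta\in\Theta_D}k_\theta(\theta^{\mathsf T}u)$, where the $l$th coefficient of $k_\theta$ is at most $N(pA)^l$.

Put $a=2pA$ and $V=100N$. Then $k_\theta(z/a)/V$ is bounded by $1/100$ on the unit disc. For each $\theta\in\Theta_D$, take a further independent source from Lemma 5.4 and multiply it by $a\theta$.

Let $Y\in\mathbb R^p$ be the sum of all the one-dimensional vectors from both steps. The errors in their characteristic functions add up to at most $CNe^{-2m}+(D+1)^{p-1}e^{-cV}$. Hence, for $\|u\|\le u_0=1/(4a\sqrt p)$,
$$\left|\varphi_Y(u)-\varphi_S(\delta u)e^{-u^{\mathsf T}\Delta u/2}\right|\le e^{-cm},\tag{7}$$
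where
$$\Delta=\sum_{\theta\in\Theta_m}\theta\theta^{\mathsf T}+Va^2\sum_{\theta\in\Theta_D}\theta\theta^{\mathsf T},\qquad\|\Delta\|\le C(mL^2)^{p-1}.$$

*Step 3: adding the remaining noise.* Put $K=\delta^2/t^2$ and choose
$$m=\lfloor c_2\,t^{-2/(p-1)}/\log^6(1/t)\rfloor.$$
We have $L\le C\log(1/t)$ and $2+4/(p-1)\le6$. A small $c_2$ therefore ensures that $K\ge\max(2\|\Delta\|,m)$.

With independent summands, let
$$U=K^{-1/2}\{Y+N(0,KI_p-\Delta)\},\qquad U_0=tS+N(0,I_p).$$
By (7), their characteristic functions at $v$ differ by at most
$$e^{-\|v\|^2/4}\big(e^{-cm}+2\cdot\mathbf 1\{\|v\|>u_0\sqrt K\}\big).$$
Their densities thus differ uniformly by at most $Ce^{-cm}$. It follows that
$$d_{\rm TV}(U,U_0)\le P(\|U_0\|>\sqrt m)+Cm^{p/2}e^{-cm}\le e^{-c'm}.$$

*Step 4: returning to $\mathscr H$.* We may write $G=\sum_{j\le p}\zeta_jh_j+G'$, where $\zeta\sim N(0,I_p)$ and $G'$ is an independent gaussian element. Replacing $\zeta$ by $U_0$ gives $Q_t$. Replacing it by $U$ gives a distribution in $\mathscr C$ that is absolutely continuous with respect to that of $G$. This distribution is irrefutable by Theorem 4.1(a), and it is within $e^{-c'm}$ of $Q_t$ in total variation. Hence $Q_t^nT\le\alpha+ne^{-c'm}$. $\square$

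**Proof of Theorem 5.2:** The lower bound in (a) follows from Theorem 5.1.

For the upper bounds we use only the two scores $\lambda_j^{-1/2}\langle X,e_j\rangle$, $j=1,2$. Under $Q_t$ their characteristic function is $\varphi_t(u)=e^{-\|u\|^2/2}\varphi_S(tu)$. Suppose that their distribution function under every null distribution is at uniform distance at least $\varepsilon$ from that under $Q_t$. The bivariate empirical distribution function has expected uniform error at most $C/\sqrt n$ for every distribution (Kiefer, 1961). Rejecting when it is within $\varepsilon/2$ of the distribution function under $Q_t$ gives $n(t)\le C\varepsilon^{-2}$.

Let $P$ be a planar distribution whose distribution function is within $\varepsilon\le1$ of that under $Q_t$. Put $M=\lceil\varepsilon^{-1/5}\rceil$ and cut $(-M,M]^2$ into squares of side $1/M$. The two probabilities of each square differ by at most $4\varepsilon$, and both masses outside the large square are at most $CM^{-2}+4\varepsilon$. Hence
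$$|\varphi_P(u)-\varphi_t(u)|\le C(1+\|u\|)\varepsilon^{1/5}.\tag{8}$$

*(a)* Up to a factor of modulus one, $3\varphi_S=1+e^{iw_1}+e^{iw_2}$, where $(w_1,w_2)$ are linear coordinates on the plane. This function vanishes at $(2\pi/3,-2\pi/3)$, where its real Jacobian is invertible. On a small circle around that point, $\varphi_S$ is nonzero and has winding number $\pm1$. On this circle dilated by $1/t$, the function $\varphi_t$ has the same winding number, and $|\varphi_t|\ge e^{-C/t^2}$.

Let $P$ be a planar member of $\mathscr S$, and suppose that $|\varphi_P-\varphi_t|<e^{-C/t^2}$ on the dilated circle. Then $\varphi_P$ is nonzero on the circle and has winding number $\pm1$, so it vanishes at an interior point. But $\varphi_P$ is a finite product of characteristic functions of one-dimensional vectors, and therefore vanishes on a whole line through that point. This line meets the circle, which is a contradiction.

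So the maximum of $|\varphi_P-\varphi_t|$ on the circle is at least $e^{-C/t^2}$. The bound passes to weak limits, and by Theorem 3.2 it holds for the scores of every member of $\mathscr M$. By (8), we may take $\varepsilon=e^{-C'/t^2}$.

*(b)* Under the bivariate model, $\varphi_P$ is a product of two functions, constant in the directions of unit vectors $w_1$ and $w_2$, respectively. Identify the plane with $\mathbb C$ and put $w_3=\overline{w_1w_2}$. Whenever its factors are nonzero, the product
$$\prod_{s\in\{0,1\}^3}\varphi_P(s_1w_1+s_2w_2+s_3w_3)^{(-1)^{3-s_1-s_2-s_3}}$$
equals one.

The third cumulant of $S$ in the directions $w_1,w_2,w_3$ is $\operatorname{Re}(w_1w_2w_3)/4=1/4$. The same product for $\varphi_t$ is therefore $\exp\{-it^3/4+O(t^4)\}$. For small $t$, $\varphi_t$ is bounded away from zero on $\{\|u\|\le3\}$. Hence $|\varphi_P-\varphi_t|\ge ct^3$ somewhere in this disc, and by (8) we may take $\varepsilon=ct^{15}$. $\square$

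## References

Anderson, J., Belkin, M., Goyal, N., Rademacher, L. and Voss, J. (2014) The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In *Proceedings of the 27th Conference on Learning Theory*. arXiv:1311.2891.

Daniels, H. E. (1954) Saddlepoint approximations in statistics. *The Annals of Mathematical Statistics*, **25**, 631–650.

Eremenko, A. and Fryntov, A. (2021) Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Grosswald, E. (1976) The Student t-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **36**, 103–109.

Gutch, H. W. and Theis, F. J. (2012) To infinity and beyond: on ICA over Hilbert spaces. In *Latent Variable Analysis and Signal Separation*. Springer.

Hallin, M., Meintanis, S. G. and Nordhausen, K. (2024) Consistent distribution-free affine-invariant tests for the validity of independent component models. arXiv:2404.07632.

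Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. (1961) On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, **11**, 649–660.

Li, B., Van Bever, G., Oja, H., Sabolová, R. and Critchley, F. Functional independent component analysis: an extension of fourth-order blind identification. Manuscript.

Linnik, Yu. V. and Ostrovskii, I. V. (1977) *Decomposition of Random Variables and Vectors*. American Mathematical Society.

Liu, M., Wang, S. and Lopes, M. E. (2026) A goodness-of-fit test for independent component models in high dimensions. arXiv:2605.20099.

Matteson, D. S. and Tsay, R. S. (2017) Independent component analysis via distance covariance. *Journal of the American Statistical Association*, **112**, 623–637.

Parthasarathy, K. R. (1967) *Probability Measures on Metric Spaces*. Academic Press.

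Pinkus, A. (2015) *Ridge Functions*. Cambridge University Press.

Sapogov, N. A. (1979) The problem of stability for J. Marcinkiewicz's theorem. *Zapiski Nauchnykh Seminarov LOMI*, **87**, 104–124.

Schoenberg, I. J. (1938) Metric spaces and completely monotone functions. *Annals of Mathematics*, **39**, 811–841.

Shah, R. D. and Peters, J. (2020) The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, **48**, 1514–1538.

Vidal, M., Leman, M. and Aguilera, A. M. (2025) Functional independent component analysis by choice of norm: a framework for near-perfect classification. arXiv:2412.17971.

Virta, J., Li, B., Nordhausen, K. and Oja, H. (2020) Independent component analysis for multivariate functional data. *Journal of Multivariate Analysis*, **176**, 104568.

Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D. and Bi, Y. (2026) Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
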